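# Sensor Encoding for Deterministic Supervisory Control of Discrete Event Systems: A Decidability Dichotomy for Edit Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

We investigate how to restore deterministic supervisory control of a finite-state discrete event system under cyber-attacks without changing its specification. A single encoder, which sees the observable events and has no secret key, sends at most $r$ symbols per event. An attacker replaces each symbol by a string from the attack language of that symbol. The goal is an encoder that makes the specification CA-D-observable.

Our main result concerns edit attacks, which replace or delete single symbols and insert designated symbols without limit. For a fixed edit attack, the existence of an encoder is decidable if and only if the confusability graph of the attack has equal independence and clique cover numbers. The same condition characterizes the edit attacks for which finite-state encoders always suffice. For every edit attack, if the least feasible bandwidth $r^*$ is finite, we construct a finite-state encoder of bandwidth at most $2r^*+3$.

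For general attack languages, even finite ones, it is undecidable whether any bandwidth suffices. The same proof shows that positivity of the zero-error capacity is undecidable for memoryless synchronization channels. If the received symbols are reliably echoed to the encoder, then existence for a given $r$ is decidable for all regular attack languages.

## I. Introduction

The supervisor of a cyber-physical system knows its plant only through the messages that arrive from the sensors. An attacker who edits these messages can change the supervisor's decisions and, through them, the physical behavior of the plant. The strongest guarantee a designer can ask for is that the attacker has no influence on this behavior. For discrete event systems (DES), this guarantee is called deterministic control. We first review the work closest to ours.

In [1], deterministic and nonblocking control are studied in the ALTER model of [2], where the observation of a transition can be replaced by any string of an attack language. A specification is achievable deterministically if and only if it is CA-D-controllable and CA-D-observable. What to do when these conditions fail is left open. A similar observability condition appears earlier in [3]. In [4], a specification that cannot be achieved as an upper bound on the behavior is replaced by a sublanguage.

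In [5], transmitted signals are permuted in order to expose attacks. In [6], communication between agents is minimized over reliable channels. Both papers treat the content of the transmissions as a design variable.

In [7], zero-error communication is described by the confusability graph of a channel. One-shot zero-error codes correspond to graph homomorphisms [8], [9]. Optimal real-time codes for Markov sources are studied in [10], [11], for noiseless channels and for channels with feedback.

Several related problems are known to be unsolvable. These include distributed synthesis [12], the existence of an encoder and a decoder for a channel given by an arbitrary finite transducer [13], and the computation of the capacity of a finite-state channel [14]. Zero-error capacity is not computable as a function of real transition probabilities [15], but that result does not concern channels given by their finite supports.

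This paper takes up the question left open in [1] for the case where CA-D-observability fails. We keep the specification and change how events are reported. An encoder at the sensor chooses the message for each event, using any amount of memory. The supervisor must then make the correct decision after every event, whatever the attacker does. Bandwidth, the number of symbols available per event, is the limited resource.

The contributions are as follows.

1. For every fixed edit attack, we determine whether the existence of an encoder is decidable (Theorem 2). It is decidable exactly when the independence number of the confusability graph equals its clique cover number. These are the channels that Shannon solved by reduction to mutually distinguishable symbols [7]. For every other edit attack, including the pentagon channel, the problem is undecidable with one symbol per event. The channel here is fixed and memoryless, and the specification constrains only the control decisions.
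2. For all edit attacks, we compute a finite-state encoder of bandwidth at most $2r^*+3$ whenever the optimum $r^*$ is finite (Theorem 3).
3. For finite attack languages, we prove that it is undecidable whether any bandwidth suffices for one fixed plant, and whether the zero-error capacity is positive (Theorem 4). Unlike the channels of [13], [14], these channels have no state.
4. With a reliable echo, we decide existence at a given bandwidth for all regular attack languages (Theorem 1).

Section II reviews deterministic control and introduces encoders. Section III treats encoders with echo. Section IV proves the dichotomy, and Section V the approximation result. Section VI considers general attack languages. Section VII gives an example, and Section VIII concludes.

## II. Discrete Event Systems under Cyber-Attacks

The plant is a finite deterministic automaton
$$G=(X,\Sigma,\xi,x_0,X_m)$$
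with generated language $L(G)$ and marked language $L_m(G)$. The uncontrollable events form the set $\Sigma_{uc}$ and the observable events the set $\Sigma_o$. The natural projection is $P:\Sigma^*\to\Sigma_o^*$. The attacker can override the supervisor on a set $\Sigma_c^a$ of controllable events. The specification is a nonempty closed language $J\subseteq L(G)$, generated by a sub-automaton $H$ of $G$.

An *observation mapping* $\Phi$ assigns to each $w\in L(G)$ the nonempty set of strings that the supervisor may have received after $w$. The large language $L_a$ of the supervised system contains the strings each of whose events is enabled under some observation and some actuator attack. The small language $L_r$ contains those whose events are enabled under all of them. A supervisor achieves $J$ *deterministically* if $L_a=L_r=J$.

Two strings $w,w'\in J$ *conflict* if, for some $\sigma\in\Sigma$, one of $w\sigma,w'\sigma$ is in $J$ and the other is in $L(G)-J$.

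**Definition 1** ([1]). $J$ is *CA-D-controllable* if
$$J(\Sigma_{uc}\cup\Sigma_c^a)\cap L(G)\subseteq J\subseteq(\Sigma-\Sigma_c^a)^*.$$
$J$ is *CA-D-observable* with respect to $\Phi$ if $\Phi(w)\cap\Phi(w')=\emptyset$ whenever $w$ and $w'$ conflict.

For $\Phi(w)=\{P(w)\}$, the second condition is ordinary observability.

By [1, Theorem 1], $J$ can be achieved deterministically if and only if both conditions hold. This is true for every observation mapping. If conflicting strings share an observation, one of them receives the wrong decision. If they never do, and $J$ is CA-D-controllable, then
$$\mathcal S(v)=\Sigma_{uc}\cup\{\sigma:(\exists w)\ v\in\Phi(w)\wedge w\sigma\in J\}$$
achieves $J$. By [1, Theorem 3], a nonblocking supervisor in the sense of [1] exists for a nonempty $K\subseteq L_m(G)$ if and only if $J=\overline K$ satisfies both conditions and $K=\overline K\cap L_m(G)$. Only CA-D-observability depends on $\Phi$, so our results apply to both control problems.

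We now describe the connection between the sensor and the supervisor.

**Definition 2.** A *link* consists of a finite alphabet $\Omega$, a nonempty regular attack language $A_a\subseteq\Omega^*$ for each $a\in\Omega$, and a nonempty regular language $A_{\rm in}\subseteq\Omega^*$. For $u=a_1\cdots a_n$, let $A_u=A_{a_1}\cdots A_{a_n}$, with $A_\varepsilon=\{\varepsilon\}$. When $u$ has been sent, any string of $A_{\rm in}A_u$ may have been received. Strings $u,u'$ are *confusable*, written $u\sim u'$, if
$$A_{\rm in}A_u\cap A_{\rm in}A_{u'}\neq\emptyset .$$

The language $A_{\rm in}$ models insertions before the first transmission. Note that the supervisor has no clock and does not see message boundaries.

**Definition 3.** An *encoder of bandwidth $r$* is a mapping $e$ from $P(J)-\{\varepsilon\}$ to strings over $\Omega$ of length at most $r$, called messages. Its *transmission* for $s=\sigma_1\cdots\sigma_t$ is
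$$\hat e(s)=e(\sigma_1)\,e(\sigma_1\sigma_2)\cdots e(\sigma_1\cdots\sigma_t).$$
Outside $P(J)$ it sends nothing. The encoder is *valid* if $J$ is CA-D-observable with respect to
$$\Phi^e(w)=A_{\rm in}A_{\hat e(P(w))}.$$
It is *finite-state* if $e(s\sigma)$ depends only on $\sigma$ and on the state reached by $s$ in some finite automaton. It is *static* if $e(s\sigma)$ depends only on $\sigma$.

With $A_{\rm in}=\{\varepsilon\}$, $\Omega=\Sigma_o$ and $e(s\sigma)=\sigma$, this is the ALTER model with attack languages that depend only on the event. A finite-state encoder gives transition-dependent attack languages on the product of the plant and the encoder.

Let $(Y,\Sigma_o,\zeta,y_0)$ be the accessible observer of $H$, which generates $P(J)$. Strings $s,s'\in P(J)$ *conflict* if they are projections of conflicting strings. This depends only on $\zeta(y_0,s)$ and $\zeta(y_0,s')$, so it defines a computable conflict relation on $Y$. The language $J$ is observable if and only if no state conflicts with itself. An encoder is valid if and only if
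$$s\text{ and }s'\text{ conflict}\ \Rightarrow\ \hat e(s)\not\sim\hat e(s').\tag{1}$$
We denote by $r^*$ the least bandwidth of a valid encoder, with $r^*=\infty$ if there is none.

## III. Encoders with Echo

In this section, a trusted return path tells the encoder what the supervisor has received. The solution uses the standard method of tracking the receiver's knowledge [10], [16]. It also supplies the decidable half of the dichotomy.

A *run* of an encoder with echo is a sequence
$$v_0,\sigma_1,v_1,\dots,\sigma_t,v_t$$
with $\sigma_1\cdots\sigma_t\in P(J)$, $v_0\in A_{\rm in}$ and $v_i\in A_{m_i}$. The message $m_i$ has length at most $r$ and is a function of everything that precedes $v_i$. The run *ends in* $\zeta(y_0,\sigma_1\cdots\sigma_t)$, and its received string is $v_0v_1\cdots v_t$. The encoder is valid if runs with the same received string never end in conflicting states. This is again CA-D-observability for the induced observation mapping.

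For each message $m$, take a complete deterministic automaton that marks $A_m$, with initial state $q_m$. Take one more for $A_{\rm in}$, with initial state $q_{\rm in}$. Let $Q$ be the disjoint union of their state sets, and write $qv$ for the state reached from $q$ by $v$. For $E\subseteq Y\times Q$ and $a\in\Omega$, define
$$Ea=\{(y,qa):(y,q)\in E\},\qquad Y(E)=\{y:(y,q)\in E\text{ for some marked }q\}.$$
Call $E$ *admissible* if

- (a) no two states of $Y(E)$, equal or not, conflict; and
- (b) whenever $y\in Y(E)$ and $\zeta(y,\sigma)$ is defined, some message $m=\mu(E,y,\sigma)$ satisfies $(\zeta(y,\sigma),q_m)\in E$.

Let $\mathcal W$ be the largest family of admissible sets such that, for all $E\in\mathcal W$ and $a\in\Omega$, some member $\nu(E,a)$ of $\mathcal W$ contains $Ea$. It is computed by starting with all admissible sets and repeatedly removing those that violate this requirement.

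**Theorem 1** (Existence Condition for Encoders with Echo). *For any link and any $r$, a valid encoder with echo of bandwidth $r$ exists if and only if some $E_0\in\mathcal W$ contains $(y_0,q_{\rm in})$. In that case, one with finite memory can be constructed.*

*Proof.* (IF) Put $E(\varepsilon)=E_0$ and $E(va)=\nu(E(v),a)$. The encoder stores its observer state $y$ and the set $E(v)$, where $v$ is the received string. When $\sigma$ occurs, it sends $m=\mu(E(v),y,\sigma)$.

We show that $y\in Y(E(v))$ at the end of every run. Initially, $(y_0,q_{\rm in}v_0)\in E(v_0)$, and $q_{\rm in}v_0$ is marked. Suppose that the claim holds before $\sigma$. By (b), $(\zeta(y,\sigma),q_m)\in E(v)$. Hence $(\zeta(y,\sigma),q_mv')\in E(vv')$ for every $v'\in A_m$, and $q_mv'$ is marked. Validity now follows from (a).

(ONLY IF) Fix a valid encoder. For $v\in\Omega^*$, let $E(v)$ consist of $(y_0,q_{\rm in}v)$ and of all pairs $(\zeta(y,\sigma),q_mv'')$ such that $v=v'v''$, some run with received string $v'$ ends in $y$, and the encoder sends $m$ when $\sigma$ follows that run.

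Then $Y(E(v))$ is the set of end states of the runs with received string $v$. Validity gives (a), and the choice $v''=\varepsilon$ gives (b). Moreover, $E(v)a\subseteq E(va)$. Thus all the sets $E(v)$ belong to $\mathcal W$, and $E(\varepsilon)$ contains $(y_0,q_{\rm in})$. ∎

In the rest of the paper, encoders have no echo.

## IV. Encoders against Edit Attacks

In this section, we classify all links subject to replacement, deletion and unlimited insertion.

**Definition 4.** An *edit link* is given by a set $I\subseteq\Omega$ of insertable symbols and a nonempty set $R_a\subseteq\Omega\cup\{\varepsilon\}$ for each $a\in\Omega$. Its attack languages are
$$A_{\rm in}=I^*,\qquad A_a=R_aI^*.$$
A symbol $a$ is *erasable* if $R_a$ meets $I\cup\{\varepsilon\}$. Let $V$ be the set of the other symbols. The *confusability graph* has vertex set $V$ and joins distinct $a,b$ if $R_a\cap R_b\ne\emptyset$. Its independence number is denoted by $\alpha$, and the least number of cliques that cover $V$ by $\bar\chi$.

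For $a,b\in V$, write $a\perp b$ if $R_a\cap R_b=\emptyset$. Let $D$ be the graph $(V,\perp)$. Then $\alpha$ and $\bar\chi$ are the clique number and the chromatic number of $D$, so $\alpha\le\bar\chi$. A *homomorphism* between graphs is a map of vertices that sends edges to edges.

The following proposition gives a normal form for encoders.

**Proposition 1.** *Consider an edit link.*

1. *Strings $u,u'\in V^*$ are confusable if and only if they have the same length and there is no position $i$ with $u_i\perp u_i'$.*
2. *A valid encoder stays valid if all erasable symbols are removed from its messages and a homomorphism $D\to D$ is applied to the remaining symbols.*
3. *If $r^*<\infty$, then $r^*\le|Y|$. If $V\ne\emptyset$, then $r^*<\infty$ if and only if $J$ is observable.*

*Proof.* Let $\eta$ erase the symbols of $I$. Each set $A_{\rm in}A_u$ is closed under inserting such symbols, and two strings with the same image under $\eta$ can be made equal by such insertions. Hence $u\sim u'$ if and only if $\eta(A_u)\cap\eta(A_{u'})\ne\emptyset$.

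Now $\eta(A_u)$ is the product of the sets $\eta(R_a)$ over the symbols $a$ of $u$. For $a\in V$, the factor is $R_a$, a set of single symbols. This proves 1). For erasable $a$, the factor contains $\varepsilon$, so removing $a$ can only shrink $\eta(A_u)$. Together with 1), this proves 2).

Observability is necessary by (1). If it holds and $a\in V$, number the states of $Y$. At each event, send fewer than $|Y|$ copies of $a$, so that the length of the transmission modulo $|Y|$ identifies the current state. This encoder is valid by 1). If $V=\emptyset$, then $r^*\in\{0,\infty\}$ by 2). ∎

For the next three propositions, assume that $\alpha<\bar\chi$. Let $C$ be a *core* of $D$ [9], that is, a smallest induced subgraph to which $D$ has a homomorphism. Denote its vertex set by $W$, and the set of neighbors of $a$ in $C$ by $N(a)$. By minimality, every homomorphism $C\to C$ is onto, and hence is an automorphism.

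**Proposition 2.**

1. *Let $\varphi$ be an automorphism of $C$ and let $a,z\in W$. If $z\perp\varphi(a')$ for all $a'\in N(a)$, then $z=\varphi(a)$.*
2. *Every vertex of $C$ has a neighbor. There are three vertices, which we name $0,1,\diamond$, among which the only edge is $0\perp1$.*

*Proof.* If $a\neq b$ and $N(a)\subseteq N(b)$, then sending $a$ to $b$ and fixing all other vertices is a homomorphism that is not onto. Therefore,
$$N(a)\subseteq N(b)\ \Rightarrow\ a=b.\tag{2}$$
The hypothesis of 1) says that $N(\varphi(a))\subseteq N(z)$, so 1) follows.

The graph $C$ is not complete, since otherwise $\bar\chi\le|W|\le\alpha$. Choose distinct nonadjacent vertices $0$ and $\diamond$. By (2), no vertex is isolated, and there is a vertex $1\in N(0)-N(\diamond)$. ∎

Thus two strings over $\{0,1,\diamond\}$ are confusable exactly when they have equal length and a $0$ never faces a $1$.

Consider regular languages $L_1,L_2\subseteq L\subseteq\{0,1,\diamond\}^*$ with $L_1\cap L_2=\emptyset$. A *chain* is a sequence $u_0\sim u_1\sim\dots\sim u_n$ in $L$ with $u_0\in L_1$ and $u_n\in L_2$. A *regular separator* is a regular language $U$ with $L_1\subseteq U\subseteq L-L_2$ such that no string of $U$ is confusable with a string of $L-U$.

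Chains of indistinguishable strings are known to simulate computations [17], [18]. We need the following form of this fact. The splitting of a rewriting step into changes of single letters follows [19].

**Proposition 3.** *No algorithm halts on all triples $(L,L_1,L_2)$, accepts those that have a regular separator, and rejects those that have a chain.*

*Proof.* We use a theorem of Gurevich [20]. An instance consists of finitely many equations between nonempty words and one further equation $p_1=p_2$. It is *true* if the further equation follows from the others in every semigroup. It is *finitely false* if some assignment in a finite semigroup satisfies the others and violates $p_1=p_2$. The theorem states that no recursive set contains all true instances and no finitely false instance.

By introducing letters as abbreviations, we may assume that $p_1,p_2$ are distinct letters and that all other equations have the form $ab=c$ or $a=c$. Add a blank letter $\square$. Rewrite these equations as $ab=c\square$ and $a\square=c\square$, and add $a\square=\square a$ for every letter $a$. Every resulting *rule* has the form $\rho=(ab=cd)$. If the instance is true, then padding a derivation with blanks shows that the rules, used in both directions, turn $p_1\square^n$ into $p_2\square^n$ for some $n$.

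Regard each rule $\rho$ as one more letter. A *cell* is a set of one or two letters. A *block* is either a cell $\{a\}$, where $a$ is not a rule, or one of the following words of two cells, where $\rho=(ab=cd)$:
$$\{a,\rho\}\{b\},\qquad\{\rho\}\{b,d\},\qquad\{c,\rho\}\{d\}.\tag{3}$$
A *template* is a concatenation of blocks. A *selection* from a template is a word obtained by picking one letter from each cell.

We code each cell by a string with one position for each ordered pair $(z,z')$ of disjoint cells. At that position, the code of $z$ has $0$, the code of $z'$ has $1$, and all other codes have $\diamond$. Since there are at least three letters, each cell is disjoint from some cell, so the coding is injective. Two codes are confusable exactly when their cells intersect. Hence the codes of two templates are confusable exactly when the templates have a common selection.

Let $L$ consist of the codes of all templates, and $L_i$ of the codes of the templates in $\{p_i\}\{\square\}^*$.

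Suppose that the instance is true. List $\{a\}\{b\}$, then the three blocks (3), then $\{c\}\{d\}$. Consecutive members of this list have a common selection. Applying this to each step of the derivation gives a chain.

Suppose that the instance is finitely false. Adjoin an identity to the finite semigroup and assign it to $\square$. To evaluate a selection, replace each rule letter $\rho=(ab=cd)$, together with the letter after it, by $ab$, and multiply. All selections from one block have the same value, so the same holds for each template. Templates with a common selection therefore have the same value. The codes of the templates with the value of $p_1$ form a regular language, because the semigroup is finite. This language is a regular separator.

An algorithm as in the statement would thus contradict Gurevich's theorem. ∎

An encoder is free to choose its own symbols, and could try to break every chain. The following proposition gives a plant that prevents this.

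**Proposition 4.** *From $(L,L_1,L_2)$ one can construct a plant $G$ and a CA-D-controllable specification $J$ with the following properties. All events are observable, all states are marked, and the event set depends only on the link.*

1. *If a regular separator exists, then a valid finite-state encoder of bandwidth $1$ exists.*
2. *If a chain exists, then no valid encoder of bandwidth $1$ exists.*

*Proof.* The uncontrollable events are the elements of $W$ and of $W\times W$. Take a deterministic automaton that generates the closed language
$$T=W^*\ \cup\ L\cdot(W\times W).$$
The *type* of a string of $T$ records the parity of its length and its last event, if any. If the last event is a pair, the type also records whether the preceding string is in $L_1$, in $L_2$, or in neither. Refine the automaton so that each state determines the type. We want exactly the following pairs of strings of $T$ to conflict, where $a,a',b,b'\in W$.

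- (C0) Strings whose lengths have different parity.
- (C1) $ua$ and $u'a'$, if $a\perp a'$.
- (C2) $u(a,b)$ and $u'(a',b')$, if $a\perp a'$ and $b\perp b'$.
- (C3) $u(a,b)$ and $u'(a',b')$, if $u,u'\in L_1$ and $a\perp a'$.
- (C4) $u(a,b)$ and $u'(a',b')$, if $u,u'\in L_2$ and $b\perp b'$.

These rules define a symmetric irreflexive relation on types. Add two states $x_+$ and $x_-$ without outgoing transitions. For each related pair of types, add one controllable event. It leads from all states of one type to $x_+$, and from all states of the other type to $x_-$.

This defines $G$. Let $H$ be $G$ without $x_-$, and let $\Sigma_c^a=\emptyset$. Then $J=L(H)$ is CA-D-controllable, and its conflicts are exactly (C0)–(C4). Strings that end in $x_+$ conflict with nothing.

*Proof of 1).* Let $U$ be a regular separator. Send nothing for controllable events, and put
$$e(ua)=a,\qquad e(u(a,b))=\begin{cases}a&\text{if }u\in U,\\ b&\text{if }u\notin U.\end{cases}$$
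This encoder is finite-state. Condition (1) holds for (C0) and (C1) by Proposition 1. In cases (C2)–(C4), it holds if $u\not\sim u'$. If $u\sim u'$, then both strings or neither belong to $U$, so the same coordinate is sent for both. This is the first coordinate in case (C3) and the second in case (C4). In all three cases the last symbols are related by $\perp$.

*Proof of 2).* Let $e$ be a valid encoder of bandwidth $1$. By Proposition 1, we may assume that its messages lie in $W\cup\{\varepsilon\}$. By (C0), each nonempty string of $T$ conflicts with its longest proper prefix, so its message is not $\varepsilon$.

*Step 1.* We show by induction on length that, for $u,u'\in W^*$,
$$u\sim u'\ \Rightarrow\ \hat e(u)\sim\hat e(u').\tag{4}$$
This is clear for empty strings. Define $f_u:W\to W$ by $f_u(a)=e(ua)$, and suppose that $\hat e(u)\sim\hat e(u')$. By (C1) and validity,
$$a\perp a'\ \Rightarrow\ f_u(a)\perp f_{u'}(a').\tag{5}$$
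The same implication holds with $u$ in place of $u'$, so $f_u$ is an automorphism of $C$. Then (5) and Proposition 2 give $f_{u'}=f_u$. Automorphisms preserve nonadjacency. Hence $a\not\perp a'$ implies $\hat e(ua)\sim\hat e(u'a')$, which completes the induction.

*Step 2.* For $u\in L$, put $g_u(a,b)=e(u(a,b))$. Say that $u$ *reports the first coordinate* if there is an automorphism $\varphi$ with $g_u(a,b)=\varphi(a)$ for all $a,b$.

Every $u\in L_1$ reports the first coordinate. Indeed, $\varphi=g_u(\cdot,0)$ is a homomorphism by (C3), and hence an automorphism. Again by (C3), $g_u(a,b)\perp\varphi(a')$ for all $a'\in N(a)$. Proposition 2 gives $g_u(a,b)=\varphi(a)$.

*Step 3.* Suppose that $u$ reports the first coordinate through $\varphi$, and that $u\sim u'$ with $u'\in L$. Given $(a,b)$, choose $b'\in N(b)$. By (4), (C2) and validity,
$$g_{u'}(a,b)\perp g_u(a',b')=\varphi(a')\qquad\text{for all }a'\in N(a).$$
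By Proposition 2, $g_{u'}(a,b)=\varphi(a)$. So $u'$ also reports the first coordinate.

*Step 4.* If a chain exists, then by Steps 2 and 3 some $u\in L_2$ reports the first coordinate. Hence $g_u(0,0)=g_u(0,1)$. But $u(0,0)$ and $u(0,1)$ conflict by (C4), which contradicts validity. ∎

We can now prove the main theorem.

**Theorem 2** (Dichotomy for Edit Links). *For a fixed edit link, the following statements are equivalent.*

1. *$\alpha=\bar\chi$.*
2. *Given $G$, $J$ and $r$, it is decidable whether a valid encoder of bandwidth $r$ exists.*
3. *The same question is decidable for finite-state encoders.*
4. *Whenever a valid encoder of bandwidth $r$ exists, a valid finite-state encoder of bandwidth $r$ exists.*

*If $\alpha=\bar\chi$, then $r^*$ is computable, together with a finite-state encoder that attains it when it is finite. If $\alpha<\bar\chi$, then 2)–4) fail already for $r=1$, CA-D-controllable specifications, and fully observed plants over a fixed event set.*

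*Proof.* Suppose that $\alpha=\bar\chi$. A coloring of $D$ with $\alpha$ colors is a homomorphism to a clique $V_0$ of $D$. By Proposition 1, it suffices to consider encoders with messages in $V_0^*$, and confusability on $V_0^*$ is equality. So the problem is that of an attack-free link with alphabet $V_0$. On such a link an echo tells the encoder nothing new. Theorem 1 therefore gives 2)–4). Testing $r=0,\dots,|Y|$ determines $r^*$.

Suppose that $\alpha<\bar\chi$. An algorithm for 2) or 3), applied with $r=1$ to the plants of Proposition 4, would contradict Proposition 3.

To refute 4), we use two searches. First, if no valid encoder of bandwidth $1$ exists, then by König's lemma there is an $n$ such that (1) cannot be satisfied on the strings of length at most $n$. Exhaustive search finds this $n$. Second, validity of a finite-state encoder is decidable. For each $y\in Y$, the strings that can be received in state $y$ form an effectively regular language, and one checks that these languages are disjoint for conflicting states. So enumeration finds a valid finite-state encoder if there is one.

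If 4) held for the plants of Proposition 4, one of the two searches would always succeed. This would decide 2) for these plants, which is impossible. ∎

Note that every edit link with a perfect confusability graph is on the decidable side. This includes all edit links with at most four symbols. It also includes readings on a linear scale that the attacker can move within an interval, since interval graphs are perfect. On a circular scale with $n\ge4$ values, where the attacker may add one unit to a reading, the confusability graph is an $n$-cycle. The problem is then decidable for even $n$ and undecidable for odd $n$.

## V. Approximating the Least Bandwidth

Although $r^*$ may be uncomputable, it is determined up to a factor of two and an additive constant by strings of length about $2\log_2|Y|$. The encoder below restarts periodically. It keeps the old code running until the supervisor has learned the starting state of the new one, much as in the global rebuilding of data structures [21].

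**Theorem 3** (Approximation for Edit Links). *There is an algorithm that, given an edit link, $G$ and $J$, either correctly reports that $r^*=\infty$ or returns a valid finite-state encoder of bandwidth at most $2r^*+3$.*

*For each fixed edit link with $\alpha<\bar\chi$, no algorithm returns a number in $[r^*,2r^*)$ for all instances with $0<r^*<\infty$.*

*Proof.* If $D$ has no edge, then $\alpha=\bar\chi$ and Theorem 2 applies. Otherwise, choose symbols $0\perp1$. If $J$ is not observable, report $r^*=\infty$. If it is observable, then $r^*$ is finite by Proposition 1, and we proceed as follows.

*Step 1.* Let $d=\max\{1,\lceil\log_2|Y|\rceil\}$. Give the states of $Y$ distinct names in $\{0,1\}^d$.

A *local encoder at $y$* assigns a message over $V$ of length at most $r$ to each nonempty string of length at most $2d$ that is defined from $y$. We require that two such strings of equal length have nonconfusable transmissions whenever they lead from $y$ to conflicting states. By exhaustive search, find the least $r$ for which every $y\in Y$ has a local encoder $e_y$.

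We have $r\le r^*$. Indeed, let $e$ be a valid encoder over $V$ of bandwidth $r^*$, and let $s_y$ lead from $y_0$ to $y$. Then $s\mapsto e(s_ys)$ is a local encoder at $y$.

*Step 2.* For a message $m$, let $[m]=m\,1\,0^{\,r-|m|}$, which has length $r+1$. If $|m|<|m'|$, then $[m]$ and $[m']$ have $0$ and $1$, respectively, at position $|m'|+1$. Therefore,
$$[m]\sim[m']\ \Rightarrow\ m\sim m'.\tag{6}$$

*Step 3.* Divide the observable events into periods of length $d$, numbered from $0$. Let $y_j$ be the observer state at the start of period $j$. For the event $\sigma_t$ with $jd<t\le(j+1)d$, send three fields:

1. digit number $t-jd$ of the name of $y_j$;
2. $[e_{y_j}(\sigma_{jd+1}\cdots\sigma_t)]$;
3. $[e_{y_{j-1}}(\sigma_{(j-1)d+1}\cdots\sigma_t)]$, or $[\varepsilon]$ if $j=0$.

Each message has exactly $2r+3$ symbols. The encoder needs to store only two observer states and at most $2d$ events, so it is finite-state.

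To prove validity, let $s$ and $s'$ have confusable transmissions. Then they have the same length $t$, and corresponding fields are confusable. If $t=0$, there is no conflict because $J$ is observable. If $0<t\le d$, the second fields and (6) show that $s$ and $s'$ have confusable transmissions under $e_{y_0}$, so they do not conflict.

Now let $t$ lie in a period $j\ge1$. The first fields of period $j-1$ spell the entire name of $y_{j-1}$. Hence this state is the same for $s$ and $s'$. The second fields of period $j-1$, followed by the third fields of period $j$, carry the messages of $e_{y_{j-1}}$ for the events after time $(j-1)d$. By (6), the two suffixes have confusable transmissions under this local encoder. So $s$ and $s'$ do not conflict.

For the last assertion, the plants of Proposition 4 satisfy $1\le r^*<\infty$. A number in $[r^*,2r^*)$ is less than $2$ exactly when $r^*=1$, which is undecidable for these plants. ∎

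Note that the lower bound only separates bandwidth $1$ from larger bandwidths. It does not exclude a better ratio when $r^*$ is large.

## VI. Encoders against General Attack Languages

In this section, we show that no approximation of $r^*$ is possible when the attack languages are arbitrary finite sets. We take $A_{\rm in}=\{\varepsilon\}$. A link is then the support of a memoryless synchronization channel [22]. Its *zero-error capacity* is
$$\limsup_{n\to\infty}\tfrac1n\log_2M(n),$$
where $M(n)$ is the largest number of pairwise nonconfusable strings of length $n$.

We first show that a memoryless attacker can simulate a finite automaton with two input tapes. Call such an automaton *steady* if

- each transition reads at most one symbol from each tape;
- each accepting path begins with a transition that reads both tapes; and
- for some constant $k$, any $k$ consecutive transitions of an accepting path include a read from each tape.

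**Proposition 5.** *Let a steady automaton accept $\mathcal R\subseteq\Omega_0^+\times\Omega_0^+$. One can construct a link over some $\Omega\supseteq\Omega_0$, with finite attack languages, such that:*

1. *$a\in A_a$ for all $a\in\Omega$, and $\varepsilon\in A_a$ for all $a\notin\Omega_0$;*
2. *for $u,u'\in\Omega_0^*$, we have $u\sim u'$ if and only if $(u,u')$ is a componentwise concatenation of pairs from $\mathcal R$, pairs from $\mathcal R^{-1}$, and pairs of equal strings.*

*Proof.* We use two staggered factorizations of one string, as in the usual reductions to Post's correspondence problem [23]. Add the symbols $\langle$ and $\rangle$, and two symbols $\tau,\bar\tau$ for each transition $\tau$. Each new symbol $z$ has $A_z=\{z,\varepsilon\}$. The *record* of an accepting path $\tau_1\cdots\tau_n$ is
$$\langle\,\tau_1\bar\tau_1\,\tau_2\bar\tau_2\cdots\tau_n\bar\tau_n\,\rangle .$$

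Cut a record just before each $\tau_i$, $i\ge2$, that reads the first tape. This gives its *left pieces*. Each contains exactly one unbarred transition that reads the first tape, and is assigned to the symbol read.

Alternatively, cut the record just before each $\bar\tau_i$, $i\ge2$, such that $\tau_i$ reads the second tape. This gives its *right pieces*. Each contains exactly one barred transition that reads the second tape, and is assigned to the symbol read.

For $a\in\Omega_0$, let $A_a$ consist of $a$ and of all pieces assigned to $a$. By steadiness the pieces have bounded length, so these sets are finite and computable.

If $(u,u')\in\mathcal R$, then the record of an accepting path lies in $A_u\cap A_{u'}$. Confusability is reflexive, symmetric and preserved by concatenation. This proves one direction of 2).

Conversely, let $v\in A_u\cap A_{u'}$, and fix the two factorizations of $v$. By splitting at their common cut points, we may assume that $v$ is nonempty and that they have no common interior cut point. If $v$ contains a symbol of $\Omega_0$, this symbol is a whole factor in both, so $u=v=u'$.

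Otherwise, any two adjacent symbols of $v$ lie in one piece of at least one factorization, and so are adjacent in some record. Hence $\langle$ can occur only first and $\rangle$ only last. Between them, unbarred and barred symbols alternate and describe a path.

A left piece begins with $\langle$ or an unbarred symbol, and ends with $\rangle$ or a barred symbol. For a right piece, barred and unbarred are exchanged. So each factorization uses only left pieces or only right pieces. If both use the same kind, then $u=u'$, since the assigned symbols can be read off from $v$. If they use different kinds, then $v$ begins with $\langle$ and ends with $\rangle$. In that case $v$ is the record of an accepting path that reads $(u,u')$ or $(u',u)$. ∎

Let $G_0$ have states $1$ and $2$ and one illegal state, with initial state $1$. All events are observable. The uncontrollable event $\sigma_i$, for $i=1,2$, leads from both legal states to state $i$. One controllable event is a self-loop at state $1$ and leads from state $2$ to the illegal state. Let $J_0$ consist of the strings that avoid the illegal state. Then $s\sigma_1$ and $s\sigma_2$ conflict for every $s\in J_0$.

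**Theorem 4** (Undecidability for Finite Attack Languages). *Given a link with finite attack languages, each of the following questions is undecidable.*

1. *Does $(G_0,J_0)$ have a valid encoder of some bandwidth?*
2. *Does $(G_0,J_0)$ have a valid static encoder?*
3. *Is the zero-error capacity of the link positive?*

*Proof.* We reduce from the modified Post correspondence problem, which is undecidable [23]. Given nonerasing morphisms $f,g$ on $\Lambda^*$ and words $f_0,g_0$, it asks whether $f_0f(x)=g_0g(x)$ for some $x\in\Lambda^*$.

Let $\Omega_0=\Lambda\cup\{0,1\}$, where $0$ and $1$ are new *data symbols*. With a new letter $\#$, put
$$f(0)=f(1)=\#f_0,\qquad g(0)=g(1)=\#g_0.$$
Call two strings *balanced* if neither is more than twice as long as the other. Call $(z,z')$ a *mismatch* if both strings begin with a data symbol, and $f(z)$ and $g(z')$ first differ at a position that lies in the images of the last symbols of both $z$ and $z'$. Let $\mathcal R$ consist of

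- (R1) all balanced pairs in $\Lambda^+\times\Lambda^+$;
- (R2) all pairs $(pzq,\,p'z'q')$ over $\Omega_0$ such that $|p|=|p'|$, $(z,z')$ is a mismatch, and $q,q'$ are balanced.

A steady automaton accepts $\mathcal R$. It reads $p$ and $p'$ in parallel. It compares $f(z)$ and $g(z')$ one letter per transition, reading a tape whenever the image of its previous symbol is used up. It reads a balanced pair in portions of lengths $(1,1)$, $(2,1)$ and $(1,2)$. Take the link given by Proposition 5.

*Case 1. The instance has a solution $x$.* Let $F=\{0x,1x\}^*$. If $z$ and $z'$ are factors of strings of $F$ and begin with data symbols, then $f(z)$ and $g(z')$ are both prefixes of powers of $\#f_0f(x)$. So they do not form a mismatch.

By Proposition 5, two confusable strings of $F$ therefore decompose into equal pairs and pairs of type (R1). They have the same sequence of data symbols, and so are equal. The capacity is thus at least $1/(|x|+1)$. Assigning distinct nonempty strings of $F$ of one common length to the events gives a valid static encoder.

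*Case 2. The instance has no solution.* A *segment* is a string $z=bxb'$ with data symbols $b,b'$ and $x\in\Lambda^*$. We have
$$f(z)=\#f_0f(x)\#f_0,\qquad g(z)=\#g_0g(x)\#g_0 .$$
Neither is a prefix of the other, because $f_0f(x)$ and $g_0g(x)$ are different and contain no $\#$. So two prefixes of $z$ form a mismatch. By (R2),
$$|p|=|p'|,\quad \min(|q|,|q'|)\ge|z|+\bigl||q|-|q'|\bigr|\quad\Rightarrow\quad pzq\sim p'zq',\tag{7}$$
since the inequality makes the parts after the mismatch balanced.

Suppose that $e$ is a valid encoder of bandwidth $r$. The attacker can delete symbols outside $\Omega_0$, so we may assume that $e$ does not use them. Consider strings $s\in\{\sigma_1,\sigma_2\}^*$. At least one of $e(s\sigma_1)$ and $e(s\sigma_2)$ is nonempty. Hence $r\ge1$, and every $s$ has extensions with arbitrarily long transmissions.

If some transmission contains a segment $z$, choose $s$ with $\hat e(s)=pzq$ and $|q|\ge|z|+r$. Then $\hat e(s\sigma_1)\sim\hat e(s\sigma_2)$ by (7).

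Otherwise, every transmission contains at most one data symbol. Choose $s_0$ whose transmission has the largest number of them. All messages after $s_0$ lie in $\Lambda^*$. Extend $s_0$ to $s$ with $\hat e(s)=\hat e(s_0)q$ and $|q|\ge r$. Then $q\,e(s\sigma_1)$ and $q\,e(s\sigma_2)$ are balanced, and $\hat e(s\sigma_1)\sim\hat e(s\sigma_2)$ by (R1).

Both alternatives contradict validity, so no valid encoder exists.

It remains to show that the capacity is zero. Take pairwise nonconfusable strings of length $n$ and remove their symbols outside $\Omega_0$. They remain pairwise nonconfusable. Let $k=\lceil n^{2/3}\rceil$, with $n$ large.

Classify the strings with at most $2k$ data symbols by their length and by the positions and values of these symbols. Two strings in one class are confusable by (R1).

In any other string, one of the first $k$ segments has length at most $n/k+1\le k$, and it is followed by at least $k$ symbols. Classify these strings by their length and by the position and content of one such segment. Two strings in one class are confusable by (7).

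There are $2^{O(k\log n)}$ classes in all, so $\log_2M(n)=o(n)$.

All three questions thus have a positive answer in Case 1 and a negative answer in Case 2. ∎

Note the contrast with channels that output exactly one symbol per input symbol. For these, the zero-error capacity is positive exactly when two input symbols are nonconfusable [7].

## VII. An Illustrative Example

Consider a rotary table with positions $0,\dots,4$, initially at position $0$. All arithmetic is modulo $5$. The uncontrollable observable event $\sigma_i$ moves the table from any position to position $i$. The controllable unobservable event $c_i$ operates tool $i$. It is a self-loop at position $i$, causes a collision at position $i+1$, and is impossible elsewhere.

The specification $J$ allows exactly the strings without a collision. Two positions therefore conflict if and only if they are neighbors.

The link has $\Omega=\{0,\dots,4\}$, $I=\emptyset$ and $R_a=\{a,a+1\}$. Its confusability graph is the pentagon, with $\alpha=2$ and $\bar\chi=3$.

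*Case 1.* The sensor sends $i$ for $\sigma_i$. The conflicting strings $\sigma_0$ and $\sigma_1$ can both be received as $1$. Hence $J$ is not CA-D-observable, and no supervisor achieves it deterministically.

*Case 2.* The sensor sends $2i$ for $\sigma_i$. Neighboring positions now produce symbols that differ by $2$, and such symbols are not confusable. This static encoder is valid, although the supervisor cannot determine the position exactly. By Theorem 2, no algorithm decides for all plants whether a repair of bandwidth $1$ exists on this link.

*Case 3.* The attacker can also delete the symbols $1$, $3$ and $4$. Then $V=\{0,2\}$ and $\alpha=\bar\chi=2$, so the link is on the decidable side.

No static encoder of bandwidth $1$ is valid. By Proposition 1, its messages may be taken from $\{0,2,\varepsilon\}$. If it sends nothing for $\sigma_i$, then the conflicting strings $\sigma_{i+1}$ and $\sigma_{i+1}\sigma_i$ have the same transmission. Otherwise, it would have to color a cycle of length five with two colors.

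An encoder with five states does exist. It stores a number $j$, initially $0$, and responds to $\sigma_i$ as follows.

| New position $i$ | Message | New value of $j$ |
|---|---|---|
| $j$ or $j+2$ | $\varepsilon$ | $j$ |
| $j+1$ or $j+3$ | $0$ | $j+1$ |
| $j+4$ | $2$ | $j+2$ |

The supervisor can track $j$ under every attack, and the position always lies in $\{j,j+2\}$. Enabling the tools $c_j$ and $c_{j+2}$, and no others, achieves $J$ deterministically.

## VIII. Conclusions

We have studied when an encoder at the sensor can make a given specification CA-D-observable, so that deterministic and nonblocking control are possible without restricting the specification.

1. For a fixed edit link, the existence of an encoder is decidable, and finite memory always suffices, exactly when $\alpha=\bar\chi$.
2. For every edit link with finite $r^*$, a finite-state encoder of bandwidth at most $2r^*+3$ can be computed.
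3. For general finite attack languages, both the existence of an encoder and the positivity of the zero-error capacity are undecidable.
4. With a reliable echo, existence at a given bandwidth is decidable for all regular attack languages.

Two questions remain open. One is whether the factor two can be improved for large $r^*$. The other is which fixed links outside the edit class have a decidable encoder problem.
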